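# Stable estimators learn curvature slowly from ordinal death vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bubenik, Hull, Patel and Whittle estimated the curvature $K\in[-2,2]$ of a unit disk from the persistent homology of random samples, after replacing distances by their ranks. We find the best possible accuracy in homological degree $0$, for estimators that tolerate a small perturbation of the bar code. Fix a small $\varepsilon>0$ and take $n\le m^\varepsilon$ independent samples of $m$ uniform points. Suppose that the death ranks, which are typically of order $m$, may be altered by $m^{1/2-\varepsilon}$ on average. We prove that the minimax root mean squared error is asymptotic to $\sigma/\sqrt{n\log\log m}$, with an explicit constant $\sigma\approx5.54$. If the ranks are capped at a fixed multiple of $m$ and $n$ is fixed, then no such estimator is consistent. The lower bound comes from an example: random points in the flat disk whose bar code imitates that of a curved disk. The matching estimator reads the perimeter from the longest bars.

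## 1. Introduction

Persistent homology records geometry as well as topology. Bubenik, Hull, Patel and Whittle [5] demonstrated this by learning the curvature of a disk from the bar codes of random samples. In their hardest experiment, motivated by neuroscience [10], only the order of the pairwise distances is known.

That experiment left a large gap in degree $0$. With $100$ samples of $1000$ points, support vector regression had error $0.027$ using distances and $0.541$ using ranks. One might hope to close the gap with larger samples or a better learning method.

Here we show that, for stable estimators, the error with ranks does tend to zero as the number $m$ of points grows, but only like $(\log\log m)^{-1/2}$.

### 1.1. Theoretical results: the longest bars set the rate

Let $D_K$ be the disk of radius one in the simply connected surface $M_K$ of constant curvature $K\in[-2,2]$. Let $X$ consist of $m$ independent uniform points of $D_K$. Replace the pairwise distances by their ranks $1,\dots,\binom m2$. The *ordinal death vector* $d(X)=(d_1,\dots,d_{m-1})$ lists, in decreasing order, the finite death times in degree $0$ of the resulting Vietoris–Rips filtration.

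For $T\in(0,\infty]$, let $d^T(X)$ have entries $\min(d_i,Tm)$. So $T=\infty$ keeps the whole bar code, while a large fixed $T$ affects a fraction of about $e^{-2T}$ of the bars. We compare vectors using $\|w\|=\frac1m\sum_i|w_i|$. We will see that a change of curvature shifts $d(X)$ by order $\sqrt m$ in this norm. We ask estimators to tolerate perturbations that are smaller than this by a power of $m$.

Fix $\varepsilon>0$ and a closed interval $I\subset[-2,2]$ of positive length. For independent samples $X^1,\dots,X^n$, define
$$
\operatorname{Risk}=\inf_{\hat K}\ \sup_{K\in I}\ \mathbb E_K\ \sup_{w^1,\dots,w^n}\big(\hat K(w^1,\dots,w^n)-K\big)^2 .
$$
The infimum is over all functions $\hat K$, and the inner supremum is over vectors with $\|w^i-d^T(X^i)\|\le m^{1/2-\varepsilon}$. Put
$$
\Lambda=\log\min(T,\log m),\qquad \sigma(K)=\frac{8\sqrt K}{\pi\sin(\sqrt K/2)} .
$$
Formulas involving $\sqrt K$ are continued analytically to $K\le0$. The function $\sigma$ is increasing, and $\sigma(0)=16/\pi$.

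**Theorem 1.1.** *There is an $\varepsilon_0>0$ such that the following hold as $m\to\infty$, for fixed $0<\varepsilon\le\varepsilon_0$ and any $1\le n\le m^\varepsilon$.*

*(a) If $T=\infty$ or $T\to\infty$, then*
$$\operatorname{Risk}\sim\frac{\max_{K\in I}\sigma(K)^2}{n\Lambda}.$$
*For the whole death vector, $\Lambda=\log\log m$.*

*(b) If $T$ is fixed and finite, then $\liminf n\operatorname{Risk}>0$.*

There is also a version for unperturbed data.

**Corollary 1.2.** *In the setting of Theorem 1.1, suppose that the $d^T(X^i)$ are observed exactly. Then (a) and (b) hold for the minimax mean squared error over the estimators satisfying*
$$|\hat K(w^1,\dots,w^n)-\hat K(\tilde w^1,\dots,\tilde w^n)|\le m^{-1/2+\varepsilon/4}\max_i\|w^i-\tilde w^i\|.$$

Here is the source of the iterated logarithm. Rescale the disk to have area $m$. Its perimeter is then $\lambda(K)\sqrt m$, where
$$\lambda(K)=2\sqrt\pi\cos(\sqrt K/2).$$
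Measure a length $r$ by $v=\pi r^2$. For large $v$, deaths come mostly from isolated points. The interior supplies these with density $me^{-v}$. Near the boundary only half a disk needs to be empty, and the additional density is $\lambda\sqrt m\,e^{-v/2}/(4r)$. In the squared signal-to-noise ratio for $\lambda$, both $m$ and the exponentials cancel. What remains is
$$\int_1^{\log m}\frac{\pi}{16v}\,dv=\frac\pi{16}\log\log m .$$
Most of our work goes into showing that everything else contributes a bounded amount. This includes the bars near the percolation threshold, which depend on distant parts of the sample.

### 1.2. An example: flat samples that imitate curvature

The lower bounds follow from a construction.

**Theorem 1.3.** *There is a $c_0>0$ such that, for all large $m$ and all $T\in(0,\infty]$, there are laws $Q_\theta$, $|\theta|\le1$, of $m$ points in the flat disk $D_0$ with the following properties.*

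*(a) Let $K\in[-2,2]$ and $\theta=\lambda(K)-\lambda(0)$. A uniform sample $X$ from $D_K$ can be coupled with $X'\sim Q_\theta$ so that $\|d^T(X)-d^T(X')\|\le m^{1/2-c_0}$ with probability at least $1-m^{-c_0}$.*

*(b) $Q_0$ is the law of independent uniform points. Uniformly in $\theta$, the Fisher information of the family is at most $(\pi/16+o(1))\Lambda$ if $\Lambda\to\infty$, and is bounded if $T$ is fixed and finite.*

### 1.3. Comparison with computations

For $m=1000$ and $n=100$, the quantity $\sigma(K)/\sqrt{n\log\log m}$ lies between about $0.34$ and $0.40$. The supervised errors reported in [5] for ordinal death vectors are $0.541$ and $0.631$. Since $\log\log1000<2$, this comparison is only suggestive. Asymptotically, doubling $n$ halves the risk, while doubling $m$ has no first-order effect.

**Remark 1.4.** Our lower bounds use the stability requirement. We do not prove them for arbitrary functions of the exact ranks, and we do not claim that the fitted models in [5] satisfy the condition in Corollary 1.2. We also make no claim about homology in positive degrees.

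### 1.4. Related work

Betti curves of rank data are used to compare geometries experimentally in [10, 7], and other ordinal statistics are used in [16]. We know of no earlier rate or lower bound for the ordinal problem in [5].

The closest probabilistic results are due to Penrose and Yang. They show that isolated points dominate the component count at a single large radius [13]. They also compute the perimeter correction for isolated points at the connectivity threshold [14], which has the form used above. We need the boundary term for all components and all radii, including the critical one.

Central limit theorems for Euclidean minimal spanning trees are proved in [3, 11, 8], and we borrow their use of two-arm events for localization. Lemma 3.3 adapts the crossing argument of Aizenman, Burchard, Newman and Wilson [2]. Finite-size effects for minimal spanning trees are studied by scaling arguments in [15].

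## 2. Background

In this section we fix notation and state the results that we use. The letters $c,C$ denote positive constants that may change from line to line. The notation $\tilde O$ allows an additional power of $\log m$. All estimates are uniform in $K$.

### 2.1. Death vectors and spanning trees

The *level* of a length $r$ is $v=\pi r^2$, and these two letters are always related in this way. Let $B_t(x)$ denote a closed ball. For a locally finite set $Y$, let $\Gamma_r(Y)$ be the graph joining points at distance less than $r$. A pair at distance $r$ is a *tree edge* if its points lie in different components of $\Gamma_r(Y)$.

If $Y$ is finite with distinct distances, the tree edges form the minimal spanning tree, and their lengths are the deaths in degree $0$. We use three standard facts.

- A tree edge remains a tree edge in any subset containing its endpoints.
- The tree edges shorter than $r$ span the components of $\Gamma_r(Y)$.
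- In the plane the tree is embedded, and each edge lies in the interior of the union of the Voronoi cells of its endpoints.

Let $\beta(Y;v)$ count the tree edges of level greater than $v$, and let $E(Y;v)$ count all pairs of level at most $v$. The *ordinal Betti curve* is $\beta^{\rm ord}_X(v)=\#\{i:d_i>mv/2\}$. Since death vectors are sorted,
$$
\|d^T(X)-d^T(X')\|=\frac12\int_0^{2T}|\beta^{\rm ord}_X-\beta^{\rm ord}_{X'}|\,dv. \tag{2.1}
$$

### 2.2. Adding a point

Write $D_xF(Y)=F(Y\cup\{x\})-F(Y)$. Let $X_k$ consist of $k$ i.i.d. points, and let $x$ be one more. For $q\ge2$,
$$
\|F(X_m)-\mathbb EF(X_m)\|_q\le C_q\sqrt m\,\|D_xF(X_{m-1})\|_q. \tag{2.2}
$$
This form of the Efron–Stein inequality follows by applying Burkholder's inequality [6] to the Doob martingale.

Poisson processes have unit intensity unless stated otherwise, and $\eta$ denotes one in the plane. The Mecke formula expresses an expected sum over tuples of distinct points as an integral over points added to the process. For a Poisson process $\zeta$ on a space of finite area, put
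$$\Xi=\sum_{x\in\zeta}u_x(\zeta\setminus\{x\})-\int u_x(\zeta)\,dx .$$
If $u_x$, $D_yu_x$, $F$ and $D_xF$ are square integrable, then [12]
$$
\mathbb E[\Xi F]=\int\mathbb E[u_xD_xF]\,dx,\qquad
\mathbb E\Xi^2=\int\mathbb Eu_x^2\,dx+\iint\mathbb E[D_yu_x\,D_xu_y]\,dx\,dy. \tag{2.3}
$$

### 2.3. Critical percolation

Let $r_c$ be the critical radius for $\Gamma_r(\eta)$. A point of the plane is *occupied* if it is within $r_c/2$ of $\eta$, and is *vacant* otherwise. The box-crossing theorem [1, Theorem 1.1(ii)] and the FKG inequality give the following; see also [3].

**Theorem 2.4.** *For all large $t$, an annulus with radii $t$ and $2t$ contains an occupied circuit around its center with probability at least $c$. The same holds for a vacant circuit.*

Consequently, the annulus is crossed by $i$ vertex-disjoint paths of $\Gamma_{r_c}(\eta)$ with probability at most $(1-c)^i$. The same bound holds for $i$ vacant curves at mutual distances greater than $r_c$. Indeed, in a fine enough grid such crossings are certified by disjoint sets of nonempty cells, respectively empty cells, so the van den Berg–Kesten inequality [4] applies.

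### 2.4. The van Trees inequality

**Theorem 2.5** ([9]). *Suppose that a smooth family of laws with common finite support is indexed by an interval of length $\delta$ and has Fisher information at most $\mathcal I$. Then every estimator of the index has maximal mean squared error at least $(\mathcal I+4\pi^2/\delta^2)^{-1}$.*

## 3. Spanning trees in the plane and the half-plane

In this section we study the effect of a straight boundary on the lengths of tree edges.

Let $p(v)$ be the probability that a pair $xy$ of level $v$ is a tree edge of $\eta\cup\{x,y\}$. Now place $x$ at height $t$ in the upper half-plane $\mathbb H$, and place $y$ at level $v$ from $x$ in a uniform direction. Let $p_{\mathbb H}(v,t)$ be the probability that $y\in\mathbb H$ and $xy$ is a tree edge of $(\eta\cap\mathbb H)\cup\{x,y\}$. Define
$$\gamma(v)=\frac12\int_0^\infty\big(p_{\mathbb H}(v,t)-p(v)\big)\,dt .$$
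Thus $p/2$ is the density of deaths per unit area, and $\gamma$ is the excess per unit length of boundary. We will prove the following.

**Proposition 3.1.**

*(a) The integral defining $\gamma$ converges absolutely for almost every $v$. The function $\gamma$ is square integrable on bounded intervals, and $\gamma(v)=O(\sqrt v)$ as $v\to0$.*

*(b) As $v\to\infty$,*
$$p(v)\sim2e^{-v},\qquad p'(v)=O(e^{-0.9v}),\qquad \gamma(v)\sim\frac{\sqrt\pi}{4\sqrt v}\,e^{-v/2}.$$

### 3.1. Long connections

Let $\Omega$ be the plane or a half-plane. For $x\in\Omega$ and $\rho\ge r$, let $Y$ be $\eta\cap\Omega$ together with finitely many fixed points of $\Omega\cap B_\rho(x)$. Let $\mathcal A(r,\rho,t)$ be the event that two components of $\Gamma_r(Y\cap B_t(x))$ both meet $B_\rho(x)$ and both leave $B_{t-r}(x)$.

**Lemma 3.2.**

*(a) In the plane, $\mathbb P(\mathcal A(r,\rho,t))\le C((1+\rho)/t)^\alpha$ for some absolute $\alpha>0$.*

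*(b) In either domain, $\mathbb P(\mathcal A(r,\rho,t))\le e^{-crt}$ if $r\ge C$ and $t\ge C\rho$.*

*Proof.* (a) Between the radii $C(1+\rho)$ and $t/2$ there are $\log_4(t/(1+\rho))-O(1)$ annuli whose circuit events are independent. If $r\le r_c$, a vacant circuit in any of them blocks both components. If $r>r_c$, an occupied circuit joins them. Apply Theorem 2.4.

(b) In $\Omega\cap B_{t/2}(x)$, the union of the open disks of radius $r/2$ about $Y$ has two components running from $B_\rho(x)$ to the outer circle. A convex set is unicoherent, so a connected subset of the complement separates them. This subset meets both $\Omega\cap B_\rho(x)$ and the connected set $\Omega\cap\partial B_{t/2}(x)$.

Tile $\Omega$ by squares of side $r/3$. Every square meeting the separating set is empty. So there is a chain of at least $t/2r$ distinct, successively touching, empty squares starting at $B_\rho(x)$. This has probability at most $C(\rho/r)^2(8e^{-r^2/9})^{t/2r}$. ∎

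For a set $Y$, let $\chi_t(z)$ be the largest number of vertex-disjoint paths from $B_{t/2}(z)$ to the complement of $B_{0.9t}(z)$ in the tree of $Y\cap B_t(z)$.

**Lemma 3.3.** *If $Y=\eta\cap\Omega$, $z\in\Omega$ and $t\ge2$, then $\mathbb E\chi_t(z)\le C\log^5t$.*

*Proof.* We may assume that $t$ is large. Outside an event of probability $Ce^{-c\log^2t}$, all tree edges are shorter than $\log t$, and every ball of radius $2\log t$ contains at most $q=\log^3t$ vertices. Then a segment of length $r_c$ meets at most $q$ tree edges.

Suppose that there are $j\ge\log^5t$ paths. They contain disjoint arcs that cut the annulus with radii $t/2$ and $0.9t$ into $j$ sectors. For each arc, consider its edges that meet the annulus with radii $0.6t$ and $0.8t$. If all are shorter than $r_c$, we obtain a path in $\Gamma_{r_c}(\eta)$ whose ends are at least $t/5$ apart.

Otherwise, almost surely, one such edge $f$ is longer than $r_c$. Deleting $f$ splits the vertices into two sets at distance $|f|$. The points equidistant from these sets form closed or bi-infinite Voronoi curves. These stay at least $|f|/2$ from every vertex, and meet the tree only at the midpoint of $f$.

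Follow the curve from this midpoint into the sector on the clockwise side. It must leave that sector, and can do so only through a bounding circle. Keep the initial piece that reaches distance $t/20$.

Two such pieces within distance $r_c$ belong to sectors at most $q$ apart. The part of the annulus outside $\Omega$ is connected and lies in a single sector, so at most $2q+1$ pieces come within $r_c$ of it. The remaining pieces are vacant.

We therefore have either $j/2$ disjoint paths in $\Gamma_{r_c}(\eta)$, or $cj/q$ vacant curves at mutual distances greater than $r_c$. Each crosses one of a bounded number of fixed annuli with radii $t/100$ and $t/50$. By Section 2.3, this has probability at most $Ce^{-c\log^2t}$. Since $\chi_t(z)$ is at most the number of vertices, the lemma follows. ∎

Call a pair $(x,y)$ at distance $r\le t/20$ *$t$-undecided* if $x$ and $y$ lie in different components of $\Gamma_r(Y\cap B_t(x))$, both of which leave $B_{t-r}(x)$. If the pair is not $t$-undecided, then $Y\cap B_t(x)$ determines whether it is a tree edge.

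**Lemma 3.4.** *Let $Y$ be a locally finite subset of a metric space, with distinct distances, and let $\rho\le t/20$. Suppose that there are $j$ different $t$-undecided pairs of length at most $\rho$ with $x\in B_{t/10}(z)$. Then there are at least $j/2$ disjoint paths as in the definition of $\chi_{t/2}(z)$, all of whose edges are shorter than $\rho$.*

*Proof.* Each pair is a tree edge of $Y\cap B_{t/2}(z)$, with endpoints in $B_{t/4}(z)$. Mark these edges, of which there are at least $j/2$. Each endpoint of a marked edge is joined to the complement of $B_{0.45t}(z)$ by a tree path of strictly shorter edges.

Delete the marked edges. In each remaining subtree, take the endpoint of the shortest marked edge incident to that subtree. Its path cannot use a marked edge incident to the subtree, so it stays in the subtree. These paths are disjoint. ∎

Let $\omega(v,t)$ be the probability that a pair of level $v$ added to $\eta$ is $t$-undecided, and put $\omega(v,t)=1$ if $t<20r$. Lemmas 3.3 and 3.4 and the Mecke formula give, for $t\ge4$,
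$$
\int_0^{\pi(t/20)^2}\omega(v,t)\,dv\le Ct^{-2}\log^5t. \tag{3.5}
$$

### 3.2. Long edges

The next lemma shows that single points are the cheapest components to isolate.

**Lemma 3.6.** *Let $U$ be a finite nonempty union of components of $\Gamma_r(Y)$, where $Y\subset\Omega$. There is a region of $\Omega$ that is determined by at most three points of $U$ and contains no point of $Y$, with the following area.*

*(a) In the plane, the area is at least $v+cr\min(r,\operatorname{diam}U)$.*

*(b) In $\mathbb H$, the area is at least $v/2+cr\min(r,\max(W,t))$, where $W$ is the horizontal width of $U$ and $t$ is the height of its top point.*

*Proof.* (a) Rotate so that a diameter of $U$ is horizontal. Then $U$ lies in the vertical slab between its ends. Take the outward open half-disks of radius $r$ at the two ends. Add the part inside the slab of the upper open half-disk at a top point of $U$.

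(b) Consider the smallest vertical slab containing $U$. If $W\ge\min(t,r)/10$, take the upper outward quarter-disks at the leftmost and rightmost points, and add the same part at the top point as in (a). Otherwise, take the open disk about the top point, intersect it with $\mathbb H$, and remove the slab. Its area is at least
$$v/2+r\min(t,r)-2rW\ge v/2+0.8\,r\min(t,r).\qquad∎$$

*Proof of Proposition 3.1.* (a) We have $|p_{\mathbb H}(v,t)-p(v)|\le\omega(v,t)$. On a bounded interval of levels, Lemma 3.2(a) and (3.5) give
$$\|\omega(\cdot,t)\|_2^2\le Ct^{-2-\alpha}\log^5t$$
for large $t$. The square root is integrable, so Minkowski's inequality proves the first two assertions. For small $v$ and $t\ge20r$, counting paths from $x$ gives $\omega(v,t)\le v^{t/r-2}$. Hence $\gamma(v)=O(r)$.

(b) By Lemma 3.2(b), up to probability $e^{-2v}$, a tree edge $xy$ has an endpoint whose component lies in $B_{Cr}(x)$.

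In the plane each endpoint is isolated with probability $e^{-v}$, and both are isolated with probability at most $e^{-(1+c)v}$. Suppose that the component of $x$ lies in $B_{Cr}(x)$ and is not a single point. Among the points supplied by Lemma 3.6, some number $j\in\{1,2,3\}$ belong to $\eta$. By the Mecke formula, this has probability at most
$$
C\sum_{j=1}^3\int_{B_{Cr}(x)^j}e^{-v-cr\min(r,\max_i|z_i-x|)}\,dz=O(r^{-2}e^{-v}).
$$
So $p(v)\sim2e^{-v}$.

For $\gamma$, restrict to pairs with both heights at most $Cr$. By Lemma 3.2(b), this changes the integral by $O(e^{-v})$. The subtracted term $p(v)$ then contributes $O(re^{-v})$. The remaining integral is symmetric in $x$ and $y$.

By Lemma 3.6(b), pairs with both endpoints isolated contribute $O(re^{-(1/2+c)v})$. Components that are not single points contribute $O(r^{-3}e^{-v/2})$. This is the preceding calculation with $v/2$ in place of $v$, and with the height of $x$ as one more variable inside the maximum.

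At height $t$, the point $x$ is isolated with probability at most $e^{-v/2-r\min(t,r)}$. When $t=o(r)$, the probability is $e^{-v/2-2rt(1+o(1))}$, and the fraction of directions with $y\in\mathbb H$ tends to $1/2$. So this event contributes $(1+o(1))e^{-v/2}/(4r)$ to the integral. Adding the equal contribution from $y$ and dividing by two gives the formula for $\gamma$.

Finally, rescale so that the pair has level $1$ and the process has intensity $v$. Let $A_j$ be the event that $xy$ is a tree edge and $j$ is the least positive integer for which one of the two components lies in $B_j(x)$. Then $p(v)=\sum_j\mathbb P(A_j)$. We have $\mathbb P(A_j)\le Ce^{-v}$, and $\mathbb P(A_j)\le e^{-cvj}$ for $j\ge C$.

The event $A_j$ depends only on the points in $B_{j+1}(x)$. If $N_j$ is their number, Hölder's inequality gives
$$\Big|\frac d{dv}\mathbb P(A_j)\Big|=\frac1v\,\big|\operatorname{Cov}(1_{A_j},N_j)\big|\le Cj\,\mathbb P(A_j)^{0.99}.$$
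Summing over $j$ proves the bound on $p'$. ∎

## 4. Ordinal Betti curves of curved disks

In this section we show that, up to a small error, curvature acts on the ordinal Betti curve by a deterministic shift. Set
$$R=\log m,\qquad V_*=\pi R^2,\qquad \ell=m^{1/100},$$
and
$$b(v)=\frac12\int_v^\infty p,\qquad g(v)=\int_v^\infty\gamma,\qquad h(v)=-\frac{r^3}3,\qquad s=g+ph .$$

Let $S_K$ be $D_K$ rescaled to area $m$. It has curvature $\kappa_K=4\pi\sin^2(\sqrt K/2)/m$ and perimeter $L=\lambda(K)\sqrt m$. Call a disk in $M_\kappa$ *admissible* if $\kappa_{-2}\le\kappa\le\kappa_2$ and its area lies in $[m/\ell,m]$. Admissible disks are convex and have radius at most $\sqrt m$. For the samples from these disks considered below, a tree edge longer than $R/2$ occurs with probability $O(m^{-10})$, since it requires an empty region of area $cR^2$.

### 4.1. Flattening and blocks

Write the metric in polar coordinates as $d\rho^2+f(\rho)^2d\vartheta^2$. The chart
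$$(\rho,\vartheta)\mapsto\Big(f(\rho_0)\vartheta,\ \int_{\rho_0}^\rho f/f(\rho_0)\Big)$$
preserves area. If $m^{0.44}\le\rho_0\le\sqrt m$, then on a set of diameter $O(\ell)$ near the circle $\rho=\rho_0$ it changes distances by $O(\ell^2/\rho_0)=o(m^{-0.4})$. By homogeneity, every ball of radius $\ell$ has such a chart. If the ball meets the boundary of an admissible disk, we can choose the chart to straighten that boundary.

Consider a Poisson process on $M_\kappa$ or on an admissible disk, or else $k$ uniform points of $S_K$ with $|k-m|\le m^{0.6}$. In such a chart, the local configuration is within $O(m^{-1/4})$ in total variation of a Poisson process in the plane or half-plane. The probability that two local distances are within $O(m^{-0.4})$ of each other, or that one is that close to a prescribed threshold, is $O(\ell^8m^{-0.4})$. The threshold statement also covers distances from the random points to a bounded number of added points or ball centers.

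So, outside an event of probability $O(m^{-1/4})$, the local graphs and trees agree with their flat versions. We call this comparison *flattening*. It changes expected local counts of points or pairs by $O(m^{-1/5})$.

Next, cut $S_K$ outside radius $m^{0.44}$ into rings whose charts have height $\ell$, and cut the rings into squares of side $\ell$. The unused area is $O(m^{0.88})$. So for every $K$ we can select
$$J=\lfloor(m-m^{0.9})/\ell^2\rfloor$$
disjoint *blocks*. We identify opposite sides and regard each block as a flat torus of side $\ell$.

Let $X_k$ be the first $k$ terms of a sequence of independent uniform points of $S_K$. Let $N$ be an independent Poisson variable with mean $m$. The configurations $\zeta_1,\dots,\zeta_J$ of $X_N$ in the blocks are independent copies of a Poisson process $\zeta$ on the torus. Their joint law does not depend on $K$. Define
$$F(Y;v)=\beta(Y;v)+p(v)E(Y;v),\qquad \nu(v)=\mathbb ED_xF(\zeta;v),$$
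$$Z(\zeta;v)=F(\zeta;v)-\mathbb EF(\zeta;v)-\nu(v)(|\zeta|-\ell^2).$$

**Proposition 4.1.** *There is a $c_1>0$ such that, for large $m$ and with probability at least $1-m^{-c_1}$, the curve $\beta^{\rm ord}_{X_m}$ vanishes beyond $V_*$ and*
$$\int_0^{V_*}\Big|\beta^{\rm ord}_{X_m}(v)-mb(v)-Ls(v)-\sum_{j=1}^JZ(\zeta_j;v)\Big|\,dv\le m^{1/2-c_1}.$$

### 4.2. The mean

Define $\omega_\kappa$ in the same way as $\omega$, using a Poisson process on $M_\kappa$.

**Lemma 4.2.** *For $\kappa_{-2}\le\kappa\le\kappa_2$ and $20R\le t\le\sqrt m$,*
$$\int_0^{V_*}\omega_\kappa(v,t)\,dv=\tilde O\Big(\frac1{t\min(t,\ell)}\Big).$$

*Proof.* We bound the expected number of paths in Lemma 3.4, with $\rho=R$, and divide by the area of $B_{t/10}(z)$. For $t\le\ell$, flattening and Lemma 3.3 give $\tilde O(1)$ paths.

For $t>\ell$, put $\ell'=\ell/100$. Cover the circle of radius $0.35t$ about $z$ by $O(t/\ell)$ balls $B_{\ell'/4}(z_i)$ centered on it. Each path visits some $B_{\ell'/2}(z_i)$, and so contains a path of the kind counted by $\chi_{\ell'}(z_i)$. Flattening gives $\sum_i\mathbb E\chi_{\ell'}(z_i)=\tilde O(t/\ell)$. ∎

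**Lemma 4.3.** *We have $g(0)=0$ and*
$$\int_0^{V_*}|\mathbb E\beta(X_N;v)-mb(v)-Lg(v)|\,dv=\tilde O\big(\sqrt{m/\ell}\big).$$
*Also, $\mathbb EE(X_N;v)=mv/2+Lh(v)+\tilde O(1)$ for $v\le2V_*$.*

*Proof.* The expected number of pairs is half the integral over $S_K$ of the area of $B_r(x)\cap S_K$. In a half-plane, the missing area integrates over the depth of $x$ to $2r^3/3$. The curvatures of the surface and of the boundary change the total by $\tilde O(1)$. This proves the last assertion.

*The boundary term.* Take a Poisson process $Y$ on an admissible disk $S\subset M_\kappa$ with area $a$ and perimeter $L_S$. Let $p_S(x,y)$ be the probability that an added pair $xy$ is a tree edge, with value zero if $y\notin S$. Let $p_\kappa(v)$ be the corresponding probability for the process on $B_{\sqrt m}(x)\subset M_\kappa$. It does not depend on the direction of $y$.

If $x$ has depth $t$ in $S$, then $|p_S-p_\kappa|\le\omega_\kappa(v,t)$. For $v\le V_*$, the area element about $x$ is $(1+\tilde O(1/m))\,dv\,d\vartheta/2\pi$. So Lemma 4.2 gives
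$$
\int_S\int_{B_R(x)}|p_S(x,y)-p_\kappa(v)|\,dy\,dx=\tilde O(\sqrt a), \tag{4.4}
$$
and points deeper than $\ell$ contribute only $\tilde O(\sqrt a/\ell)$.

Cover the remaining layer by $O(\sqrt a/\ell)$ balls of radius $\ell/10$. There, replace both probabilities by their versions computed within $B_\ell(x)$. By flattening and Lemmas 3.3 and 3.4, this costs $\tilde O(1)$ per ball. Flatten the localized probabilities, at total cost $\tilde O(\sqrt a\,\ell\,m^{-1/4})$. Undo the localization in the plane and half-plane, again at cost $\tilde O(1)$ per ball. Finally, extend the depth integral to infinity using (3.5).

With $b_\kappa(v)=\frac12\int_v^{V_*}p_\kappa$, the Mecke formula now gives, uniformly in $v\le V_*$,
$$
\mathbb E\beta(Y;v)=a\,b_\kappa(v)+L_S\,g(v)+\tilde O(\sqrt a/\ell). \tag{4.5}
$$
By (3.5), $b_0=b+\tilde O(1/m)$. Taking $\kappa=0$, $a=m$ and $v=0$ gives $m=mb(0)+2\sqrt{\pi m}\,g(0)+o(\sqrt m)$. Hence $b(0)=1$ and $g(0)=0$.

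*The interior term.* It remains to compare $b_\kappa$ with $b_0$. Take $a=m/\ell$. On a fixed Euclidean disk of area $a$, the metrics
$$\frac{d\rho^2}{1-\kappa\rho^2/4}+(1-\kappa\rho^2/4)\,\rho^2d\vartheta^2$$
have curvature $\kappa$ and a common area form. So we may use the same Poisson process for all $\kappa$.

Let $\Theta$ be the derivative of the metric in $\kappa$. It is trace-free because the area form is constant. Moreover $|\Theta|=O(a)$ and $|\nabla\Theta|=O(\sqrt a)$. For a pair $xy$ of level $v\le V_*$ with unit direction $\xi$ at $x$, the first variation of length gives
$$\partial_\kappa v=v\,\Theta_x(\xi,\xi)+\tilde O(\sqrt a).$$

Let $\varphi$ be a $C^1$ function with $\varphi(0)=0$, $|\varphi'|\le1$, and $\varphi'=0$ beyond $V_*$. Then $\int\varphi'\beta$ is the sum of $\varphi$ over the levels of the tree edges. It is Lipschitz in $\kappa$, and the tree is locally constant when there are no ties. Thus, for almost every $\kappa$,
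$$
\frac d{d\kappa}\mathbb E\!\int\varphi'\beta=\frac12\int_S\int_{B_R(x)}p_S(x,y)\,\varphi'(v)\,v\,\Theta_x(\xi,\xi)\,dy\,dx+\tilde O(a^{3/2}).
$$
If $p_S$ is replaced by $p_\kappa$, the integral over directions vanishes. By (4.4), the derivative is therefore $\tilde O(a^{3/2})$.

Integrating from $0$ to $\kappa$ gives a change of $\tilde O(a^{3/2}/m)=\tilde O(\sqrt a/\ell)$. The change in perimeter satisfies the same bound, since $L_S^2=4\pi a-\kappa a^2$. Apply (4.5) and take the supremum over $\varphi$ to obtain $a\|b_\kappa-b_0\|_1=\tilde O(\sqrt a/\ell)$. Equivalently, $m\|b_\kappa-b_0\|_1=\tilde O(\sqrt{m/\ell})$. Now apply (4.5) to $S_K$. ∎

### 4.3. The fluctuations

*Proof of Proposition 4.1.* Fix $v\le V_*$. Call a random variable *small* if its expected absolute value is $O(m^{1/2-c})$, uniformly in $v$. We may ignore the event $|N-m|>m^{0.6}$.

For nonempty $Y$, the difference $D_x\beta(Y;v)$ is one minus the number of components adjacent to $x$, so it is bounded. Unless $\mathcal A(r,r,\sqrt\ell)$ occurs at $x$, it is determined by the points in $B_{\sqrt\ell}(x)$. For uniform $x$, this event has probability $O(m^{-c})$, by flattening and Lemma 3.2(a). The difference $D_xE$ counts the neighbors of $x$, and each of its moments is $\tilde O(1)$.

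*Cutting into blocks.* Let $H(Y)$ be the sum of $F(\cdot\,;v)$ over the $J$ torus configurations of $Y$, and let $G=F(\cdot\,;v)-H$. With probability $1-O(m^{-c})$, a uniform point lies in a block and is more than $2\sqrt\ell$ from its sides. The preceding paragraph and flattening give
$$\mathbb E(D_xG(X_k))^2=O(m^{-c})\qquad\text{for }|k-m|\le m^{0.6}.$$
By (2.2) and $\mathbb E|N-m|\le\sqrt m$, the variable $G(X_m)-\mathbb EG(X_N)$ is small.

*Changing the number of points.* Condition on $N$ and put $k=\min(N,m)$. The expected number of the $|N-m|$ extra points that share a block with another extra point is at most $(N-m)^2\ell^2/m$. Up to their contribution, the extra points change $H$ by a sum of terms $D_xH(X_k)$, which are i.i.d. given $X_k$ and have second moment $\tilde O(1)$.

Their conditional mean has expectation $\nu(v)+O(m^{-c})$, by Poisson approximation in one block. It has variance $\tilde O(\ell^4/m)$ by (2.2). So $H(X_N)-H(X_m)-\nu(v)(N-m)$ is small. The number of points of $X_N$ outside the blocks has variance $O(m^{0.9})$. Altogether,
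$$
F(X_m;v)=\mathbb EF(X_N;v)+\sum_jZ(\zeta_j;v)+\text{small}. \tag{4.6}
$$

*Passing to ranks.* Put $\Phi(w)=\beta(X_m;w)+p(v)E(X_m;w)$. Let $\delta>0$ be a small constant, and consider $w\ge0$ with $|w-v|\le m^{-1/2+\delta}$.

With probability $1-O(m^{-c})$, no pair in $B_{\sqrt\ell}(x)$ has level between $v$ and $w$. So (2.2) shows that the increments of $\beta$ and of $E$ from $v$ to $w$ differ from their means by small variables.

Throughout this window, the expected density of levels is $\frac m2(1+O(m^{-c}))$ for all pairs and $\frac m2(p(v)+O(m^{-c}))$ for tree edges. To see the latter, localize to $B_{\sqrt\ell}(x)$ and flatten. Changing the level from $w$ to $v$ then moves $y$ and the threshold by at most $m^{-1/5}$, which alters the local graph with probability $O(m^{-c})$. It follows that $\mathbb E[\Phi(w)-\Phi(v)]=O(m^{1/2+\delta-c})$.

The exponent $c$ here does not depend on $\delta$, and we take $\delta<c/3$. Divide the window into $O(m^{2\delta})$ intervals of length at most $m^{-1/2-\delta}$. On each interval, $\Phi$ varies by at most the increment of $E$, whose mean is $O(m^{1/2-\delta})$. Summing the centered errors over the endpoints shows that $\sup_w|\Phi(w)-\Phi(v)|$ is small.

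Let $\hat v$ be the level of the pair of rank $\lfloor mv/2\rfloor$, or zero if this rank is zero. By Lemma 4.3, $\mathbb EE(X_m;w)=mw/2+\tilde O(\sqrt m)$. So (2.2) with large $q$ puts $\hat v$ in the window with probability $1-O(m^{-10})$. Therefore
$$\beta^{\rm ord}_{X_m}(v)=\Phi(\hat v)-p(v)\lfloor mv/2\rfloor=F(X_m;v)-p(v)\,mv/2+\text{small}.$$
Combine this with (4.6) and Lemma 4.3, integrate over $v$, and apply Markov's inequality.

Finally, with probability $1-O(m^{-10})$, every tree edge has rank at most $E(X_m;V_*/4)<mV_*/2$. ∎

## 5. Imitating curvature in a flat disk

In this section we produce the shift $s$ by reweighting the points within the blocks.

**Proposition 5.1.** *There is a constant $v_0$ such that, for large $m$ and $v_0\le V\le\log m$, there is a centered function $\Xi$ of $\zeta$ with the following properties.*

*(a) $\ell^{-2}\mathbb E[\Xi Z(\zeta;v)]$ equals $s(v)$ for $v\le V$, and equals $s(v)+O(e^{-V/2})$ for $V\le v\le V_*$.*

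*(b) $\ell^{-2}\mathbb E\Xi^2$ is bounded by a function of $V$ alone, which is asymptotic to $\frac\pi{16}\log V$ as $V\to\infty$.*

### 5.1. Adding a leaf

We describe three types of configuration around a point $x$, which we take as the origin. Given a reference point $z$, say that there is a *ring at radius $\rho$* if each of the $36$ congruent sectors of $\{\rho<|y|<1.1\rho\}$, counted from the ray through $z$, contains a point. Let $v_0=\pi r_0^2$ be large.

1. The ball $B_{r_0}(x)$ contains exactly one point $z$, at level $w$. There is a ring at radius $r_0$, and the nearest point outside the ball makes an angle less than $60^\circ$ with $z$.
2. The ball contains exactly two points $z'$ and $z$, at levels $w'<w$ and at an angle less than $60^\circ$. The conditions outside the ball are as in type 1.
3. The nearest point $z$ has level $w>v_0$, and there is a ring at radius $|z|$.

The respective probability densities are
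$$q_0\,dw,\qquad \tfrac13q_0\,dw'\,dw,\qquad q(w)e^{-w}\,dw .$$
Here $q_0>0$ depends only on $v_0$, and $q(w)\to1$ as $w\to\infty$. We take $v_0$ so large that $q(w)\ge1/2$ for $w\ge v_0$.

**Lemma 5.2.** *In each of these configurations, adding $x$ attaches one leaf to the tree and changes no other tree edge.*

*Proof.* It suffices to show that, for every $r$, the points at distance less than $r$ from $x$ already lie in one component of $\Gamma_r$.

Points in equal or adjacent sectors of a ring at radius $\rho$ are less than $\rho$ apart. Any point $y$ with $|y|\ge\rho$ is at distance less than $|y|$ from a ring point in its angular sector. So all points with $\rho\le|y|<r$ lie in one component. This settles type 3.

For the other types, note that $|y-y'|<|y|$ whenever $0<|y'|\le|y|$ and the angle between them is less than $60^\circ$. This connects $z'$ to $z$, and $z$ to the nearest outer point, by the time the farther point of each pair is adjacent to $x$. ∎

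*Proof of Proposition 5.1.* For functions $k_1,k_2,k_3$ to be chosen, let $u_x$ equal
$$\frac{k_1(w)}{q_0},\qquad\frac{3k_2(w)}{q_0w},\qquad\frac{k_3(w)e^w}{q(w)}$$
on the three types, and zero otherwise. Define $\Xi$ as in Section 2.2, and write $\dot\beta(v)=\mathbb E[u_xD_x\beta]$ and $\dot E(v)=\mathbb E[u_xD_xE]$. By (2.3) and Lemma 5.2,
$$
\ell^{-2}\mathbb E[\Xi Z(\zeta;v)]=\dot\beta(v)+p(v)\dot E(v)-\nu(v)\dot\beta(0). \tag{5.3}
$$
We first choose the functions for the planar process. After $k_3$ is truncated below, the same formulas hold on the torus for $v\le V_*$.

*Short bars.* On $(0,v_0)$, Lemma 5.2 gives
$$-\dot\beta'(v)=k_1(v)+\int_v^{v_0}\frac{k_2(w)}w\,dw,\qquad \dot E'=-\dot\beta'+k_2 .$$
Choose
$$k_2=h'-\gamma,\qquad k_1(v)=\gamma(v)-\int_v^{v_0}\frac{k_2(w)}w\,dw .$$
Then $\dot\beta'=g'$ and $\dot E=h$ on this interval. By Proposition 3.1(a),
$$
\int_0^{v_0}\Big(k_1(w)^2+\frac{k_2(w)^2}w\Big)\,dw<\infty. \tag{5.4}
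$$

*Long bars.* For $v\ge v_0$ we have $\dot\beta(v)=\int_v^\infty k_3$ and $\dot E=h_0+Ak_3$. Here $h_0$ is the contribution of types 1 and 2. It is Lipschitz, and $h_0(v_0)=h(v_0)$. The operator $A$ is
$$(Ak)(v)=\int_{v_0}^vk(w)\,\mu(w,v)\,dw,$$
where $\mu(w,v)$ is the expected number of points within level $v$ of $x$, given type 3 with parameter $w$. We have $\mu(w,w)=1$, and the Mecke formula gives $0\le\partial_v\mu\le1/q(w)\le2$.

We solve
$$
k_3=\gamma+\big(p\cdot(h_0+Ak_3-h)\big)' \tag{5.5}
$$
in the norm $\|k\|_*=\operatorname{ess\,sup}_{v\ge v_0}e^{v/2}|k(v)|$. Note that $|(Ak)'|\le5\|k\|_*$ and $|Ak|\le5v\|k\|_*$. By Proposition 3.1(b), the map $k\mapsto(p\,Ak)'$ has norm at most $Cv_0e^{-0.4v_0}$, with $C$ independent of $v_0$. Fix $v_0$ so that this is less than one. Then (5.5) has a solution, and
$$
k_3(v)=\gamma(v)+O(e^{-0.8v}). \tag{5.6}
$$

Integrating (5.5) from $v$ to infinity gives $\dot\beta+p\dot E=s$ for $v\ge v_0$. At $v_0$ this says that $\dot\beta(v_0)=g(v_0)$. Hence $\dot\beta=g$ on $[0,v_0]$, so the identity holds there too. Moreover $\dot\beta(0)=g(0)=0$ by Lemma 4.3.

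Now replace $k_3$ by the constant $\int_V^\infty k_3$ on $(V,V+1]$, and by zero beyond $V+1$. This leaves $\dot\beta$ and $\dot E$ unchanged on $[0,V]$. For $v\ge V$, each of $\dot\beta$, $p\dot E$ and $s$ is $O(e^{-V/2})$. With (5.3), this proves (a).

*The variance.* Split $\Xi$ into the part from types 1 and 2 and the part from type 3.

For the first part, $\mathbb Eu_x^2=O(1)$ by (5.4). The weight depends only on $B_{1.1r_0}(x)$. Given the type and the inner points, this ball has a bounded expected number of points. The Mecke formula gives $\int\mathbb E(D_yu_x)^2dy=O(1)$. By (2.3) and the Cauchy–Schwarz inequality, this part has variance $O(\ell^2)$.

For the second part, (5.6) and Proposition 3.1(b) give
$$\mathbb Eu_x^2=\int_{v_0}^{V+1}\frac{k_3(w)^2e^w}{q(w)}\,dw=\Big(\frac\pi{16}+o(1)\Big)\log V .$$
It remains to bound the double integral in (2.3). Let $v_x$ be the level of the point nearest to $x$, capped at $V+1$. The function $\Psi(v)=e^{v/2}/\sqrt{1+v}$ is increasing, and adding a point can only decrease $v_x$. So $|D_yu_x|\le C\Psi(v_x)$. Also, $D_yu_x=0$ unless $|x-y|\le1.1\sqrt{v_x/\pi}$.

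By symmetry, suppose that $i=\lfloor v_x\rfloor\ge j=\lfloor v_y\rfloor$ and $\rho=|x-y|\le C\sqrt{j+1}$. The disks of areas $i$ and $j$ about $x$ and $y$ are empty. Their union has area at least
$$\max\big(i,\ j+c\rho\sqrt j\big)\ \ge\ \frac{i+j}2+\frac{i-j}4+\frac{c\rho\sqrt j}4 .$$
So the double integral is at most $C\ell^2$ times
$$\sum_{i\ge j\ge0}\frac{e^{-(i-j)/4}}{1+j}\int_0^{C\sqrt{j+1}}e^{-c\rho\sqrt j/4}\rho\,d\rho\le C\sum_{j\ge0}\frac1{(1+j)^2}<\infty .$$
The triangle inequality in $L^2$ proves (b). ∎

### 5.2. The lower bound

*Proof of Theorem 1.3.* Apply Proposition 5.1 with $V=\max(v_0,\min(2T,\log m))$. Let $\tilde\Xi$ be $\Xi\,1_{|\Xi|\le m^{0.4}}$ minus its mean. On $S_0$, reweight the joint law of the sequence of points and $N$ by
$$\prod_{j=1}^J\Big(1+\frac{\theta\,\tilde\Xi(\zeta_j)}{\sqrt m}\Big).$$
Each factor has mean one and equals $1+O(m^{-0.1})$. Let $Q_\theta$ be the resulting law of the first $m$ points, rescaled to $D_0$.

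The blocks remain independent, and taking a marginal cannot increase Fisher information. So the information in $Q_\theta$ is at most $(1+o(1))J\,\mathbb E\Xi^2/m$. This proves (b).

The second moment of the reweighting factor is at most $\exp(J\,\mathbb E\Xi^2/m)=\tilde O(1)$. By the Cauchy–Schwarz inequality, the conclusion of Proposition 4.1 for $K=0$ holds under the new law with probability $1-\tilde O(m^{-c_1/2})$.

Independently for each $j$, couple the reweighted block $\zeta'_j$ with an ordinary block $\zeta_j$ so that they differ with probability at most $\mathbb E|\tilde\Xi|/\sqrt m=\tilde O(\ell/\sqrt m)$. Apart from negligible Poisson tails, $Z=\tilde O(\ell^4)$. Thus
$$\sum_j\big(Z(\zeta'_j;v)-Z(\zeta_j;v)\big)$$
has variance $\tilde O(\ell^7\sqrt m)=O(m^{0.6})$. Its mean is $J\theta\,\mathbb E[\tilde\Xi Z]/\sqrt m$.

Truncating $\Xi$ changes $\mathbb E[\Xi Z]$ by $\tilde O(\ell^6m^{-0.4})$. So by Proposition 5.1(a), the mean is $\theta\sqrt m\,s(v)+O(m^{0.4})$ for all $v\le\min(2T,V_*)$.

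Given the blocks, complete $(\zeta'_j)$ to a reweighted sample on $S_0$ and $(\zeta_j)$ to an ordinary sample on $S_K$, using their conditional laws. Take $\theta=\lambda(K)-\lambda(0)$, which lies in $[-1,1]$. Then the shift $\theta\sqrt m\,s$ cancels the difference between the perimeter terms in Proposition 4.1. Markov's inequality and (2.1) prove (a). ∎

*Proof of the lower bounds in Theorem 1.1.* Take $\varepsilon_0=\min(c_0,c_1)/3$. We may assume that $\hat K$ takes values in $I$.

Apply Theorem 1.3(a) independently to the $n$ samples. With probability at least $1-nm^{-c_0}$, the vectors from the flat disk are allowed perturbations. So the risk at $K$ is at least the mean squared error of $\hat K$ under $Q_{\lambda(K)-\lambda(0)}^{\otimes n}$, minus $16nm^{-c_0}$.

Let $\mathcal I$ bound the Fisher information of $Q_\theta$, and let $I'\subset I$ be an interval of length $\delta$. Theorem 2.5 gives
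$$\operatorname{Risk}\ge\frac1{n\,\mathcal I\max_{I'}\lambda'^2+4\pi^2/\delta^2}-16nm^{-c_0}.$$
The last term is $o(1/(n\log\log m))$. For fixed $T$, the bound $\mathcal I=O(1)$ proves (b).

For (a), note that $16/(\pi\lambda'(K)^2)=\sigma(K)^2$. Place $I'$ at the right end of $I$, let $m\to\infty$, and then let $\delta\to0$. ∎

## 6. Estimating curvature using the longest bars

In this section we assume that $\Lambda\to\infty$ and construct an estimator that attains the lower bound.

Let $\varphi(v)=e^{v/2}/\sqrt v$ on $[\Lambda,e^\Lambda/\Lambda]$. Extend $\varphi$ linearly to zero over the two adjacent unit intervals, and by zero elsewhere. Then $\varphi$ vanishes beyond $\min(2T,V_*)$, and $\|\varphi'\|_\infty=m^{o(1)}$. By Proposition 3.1(b) and integration by parts,
$$
\tau:=\int\varphi's=\int\varphi\cdot\big(\gamma-(ph)'\big)\sim\frac{\sqrt\pi}4\Lambda,\qquad \frac12\int\varphi^2p\sim\Lambda. \tag{6.1}
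$$

### 6.1. The variance

**Lemma 6.2.** $\operatorname{Var}\int\varphi'(v)Z(\zeta;v)\,dv\le(1+o(1))\,\ell^2\Lambda.$

*Proof.* By (2.3), $\operatorname{Cov}(F(\zeta;v),|\zeta|)=\ell^2\nu(v)$. So $Z$ is the residual of $F$ after linear regression on $|\zeta|$, and it suffices to bound the variance of
$$\int\varphi'F=\sum_{\text{tree edges}}\varphi(v)+\sum_{\text{pairs}}\psi(v),\qquad \psi(v)=\int_v^\infty\varphi'p .$$
Since $|\psi(v)|\le Ce^{-\max(v,\Lambda)/2}$, the second sum has variance $\ell^2\big(\frac12\int\psi^2+(\int\psi)^2\big)=o(\ell^2)$.

Expand the variance of the first sum by the Mecke formula. By Lemma 3.2(b), the probability of being a tree edge on the torus is $p(v)+O(e^{-c\ell})$. So (6.1) shows that the diagonal term is $(1+o(1))\ell^2\Lambda$. For the other terms, consider distinct added pairs $xy$ and $x'y'$ with levels $v\ge v'\ge\Lambda-1$, and put $\rho=|x-x'|$.

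Suppose that $\rho\ge v$. Decide the two pairs within the disjoint balls of radius $\rho/3$ about $x$ and $x'$. By Lemma 3.2(b), the probability that both are tree edges differs from the product of the separate probabilities by $O(e^{-cr'\rho})=O(e^{-2\rho})$. Since $\varphi(v)\varphi(v')\le Ce^v$, these terms contribute $o(\ell^2)$.

Suppose that $\rho<v$, which includes pairs with a common endpoint. The product of the separate probabilities is $O(e^{-v-v'})$ and contributes $o(\ell^2)$. For the joint probability, discard the events $\mathcal A(r,2v,Cv)$ and $\mathcal A(r',2v,Cv)$ at $x$, which have probability $O(e^{-3v})$.

If $xy$ is a tree edge, some component of $\Gamma_r$ now lies in $B_{Cv}(x)$. By Lemma 3.6(a) and the Mecke formula, this has probability at most $Cv^6e^{-v}$.

If both pairs are tree edges, their endpoints meet at least three components of $\Gamma_{r'}$, since the tree has no cycle. Two of these lie in $B_{Cv}(x)$, and their union has diameter at least $r'$. This has probability at most $Cv^6e^{-(1+c)v'}$.

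A weighted geometric mean of the two bounds is at most $Cv^6e^{-(v+v')/2-c'v}$ for some $c'>0$. Multiplying by $\varphi(v)\varphi(v')$ and integrating gives $o(\ell^2)$. ∎

### 6.2. The estimator

For a vector $w$, put $U(w)=\sum_i\varphi(2w_i/m)$. This statistic ignores all entries below $(\Lambda-1)m/2$, so it uses a vanishing fraction of the bars. Define
$$\hat\lambda=\frac1{\tau\sqrt m}\Big(\frac1n\sum_{i=1}^nU(w^i)-m\int\varphi'b\Big).$$
Let $\hat K$ be the point of $I$ for which $\lambda(\hat K)$ is closest to $\hat\lambda$.

*Proof of the upper bound in Theorem 1.1(a).* We have $U(d^T(X))=\int\varphi'\beta_X^{\rm ord}$ and $|U(w)-U(\tilde w)|\le2\|\varphi'\|_\infty\|w-\tilde w\|$. By Proposition 4.1, with probability at least $1-nm^{-c_1}$, all allowed perturbations satisfy
$$\hat\lambda-\lambda(K)=\frac1{n\tau\sqrt m}\sum_{i=1}^n\sum_{j=1}^J\int\varphi'(v)Z(\zeta^i_j;v)\,dv+O(m^{-\varepsilon+o(1)}).$$
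The summands are independent and centered. By (6.1) and Lemma 6.2, the first term has second moment at most $(16/\pi+o(1))/(n\Lambda)$.

Since $n\le m^\varepsilon$, both the square of the error term and the probability of the exceptional event are $o(1/(n\Lambda))$. Finally, $|\hat K-K|$ is at most $4$, and is also at most $|\hat\lambda-\lambda(K)|/\min_I|\lambda'|$. The identity $16/(\pi\lambda'^2)=\sigma^2$ completes the proof. ∎

*Proof of Corollary 1.2.* An allowed perturbation changes an estimator in the stated class by at most $m^{-3\varepsilon/4}$, which is $o((n\log\log m)^{-1/2})$. So the lower bounds of Theorem 1.1 apply to its error on exact data. The estimator above has Lipschitz constant $m^{-1/2+o(1)}$, and so belongs to the class for large $m$. ∎
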